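# Recovering the components of a BEKK model: an efficient algorithm up to the parameter count, and worst-case hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares methods for an $N$-dimensional BEKK-ARCH model estimate its vech form, from which the $K$ coefficient matrices at each lag must be recovered. For randomly oriented components with distinct norms, a parameter count rules out recovery once $K/N^2$ exceeds $1-1/\sqrt2$. This paper gives a polynomial-time algorithm that succeeds at every smaller limiting ratio, provided that the components are randomly oriented and their norms are comparable, with a regular limiting distribution. With probability tending to one, it selects $K$ correctly and converges geometrically. It amplifies any sufficiently small first-stage error by a dimension-free factor. For arbitrary models, computing the minimal number of components is NP-hard, even under row-wise sparsity, but is solvable in randomized polynomial time when that number is bounded. The main tool is a strong convergence theorem for iterated partial transposes.

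## 1 Introduction

The BEKK model of Engle and Kroner (1995) is a standard way to keep a conditional covariance matrix positive definite. Its likelihood is hard to optimize when there are many assets. Chen, Lin and Zhu (2025), henceforth CLZ, therefore fit the linear vech form and convert the fit into BEKK matrices by a step that they call padding. Padding restores positive definiteness, determines the number of components, and substantially improves their simulated forecasts. Its theory has two limitations.

- **(L1) Stability.** The error bounds for the BEKK matrices and the consistency of the selected number of components rest on Assumption 3 of CLZ. It postulates that padding amplifies the first-stage error by a bounded factor.
- **(L2) Computation.** CLZ minimize a nuclear norm or a nonconvex eigenvalue loss. They do not show that the first identifies the truth, or that the second can be minimized efficiently.

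The algebraic relation between the two forms was studied by Scherrer and Ribarits (2007) and Stelzer (2008). The conversion amounts to writing a biquadratic form as a short sum of squares; see Qi, Cui and Xu (2026) for bounds on the length. The closest algorithmic results that I know allow a number of summands linear in the dimension. Blomenhofer (2023) recovers the span of at most $N-1$ forms in $N$ variables from their sum of squares, on open sets of parameters, and asks whether order $N^2$ is possible for quadratic forms. Bafna et al. (2022) decompose higher power sums with $N/\mathrm{polylog}(N)$ quadratic summands in the cubic case.

For random measurements of a matrix of proportional rank, Donoho, Gavish and Montanari (2013) studied the nuclear-norm threshold, which lies below the parameter count. Maillard et al. (2024) and Xu et al. (2025) studied Bayes-optimal recovery. These analyses do not apply to padding, where the measurement operator is deterministic.

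This paper makes three contributions.

First, for randomly oriented components satisfying Assumption 1, it gives a procedure that overcomes (L1) and (L2) whenever $K/N^2\to\rho<1-1/\sqrt2$ and the first-stage error is small. The procedure is not given $K$, and the threshold cannot be improved.

Second, it shows that some restriction on the components is needed. Computing the minimal number of components is NP-hard, and sparsity does not help. For bounded $K$, however, the problem can be solved for every model in randomized polynomial time.

Third, it proves that iterated partial transposes of suitably centered matrix polynomials behave like free semicircular variables, in operator norm as well as in distribution. Aubrun (2012) and Mingo and Popa (2019) treated the partial transposes of a Wishart matrix itself.

Section 2 describes the method, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Material.

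Throughout, $\operatorname{tr}$ is the normalized trace, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ do not depend on the dimension. "With high probability" means with probability tending to one as $N\to\infty$.

## 2 Methodology

### 2.1 The BEKK-ARCH model and its equivalent form

Consider
$$r_t=\Sigma_t^{1/2}\eta_t,\qquad \Sigma_t=\Omega+\sum_{i=1}^p\sum_{k=1}^{K_i}A_{ik}r_{t-i}r_{t-i}^{\mathrm T}A_{ik}^{\mathrm T}.$$
Padding treats each lag separately, so we drop the index $i$. Put $n=N^2$ and $d=N(N+1)/2$. The vech coefficient $\Phi^*\in\mathbb R^{d\times d}$ represents the map $S\mapsto\sum_kA_kSA_k^{\mathrm T}$ on symmetric matrices. The target is
$$X^*=\sum_{k=1}^K\operatorname{vec}(A_k)\operatorname{vec}(A_k)^{\mathrm T},\qquad X^*_{ij,i'j'}=\sum_k(A_k)_{ij}(A_k)_{i'j'}.$$
This is a rearrangement of $\sum_kA_k\otimes A_k$, and its eigendecomposition gives the orthogonalized components.

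Define the partial transpose by $(X^\Gamma)_{ij,i'j'}=X_{ij',i'j}$, and let $\Pi X=(X+X^\Gamma)/2$. The map $\Gamma$ preserves symmetry, the trace, the identity and the Frobenius norm. Define $B(\Phi)_{ij,i'j'}=(1+1\{j=j'\})\Phi_{\{i,i'\},\{j,j'\}}$. Then
$$B^*:=B(\Phi^*)=X^*+X^{*\Gamma},\qquad \|\Phi\|_F\le\|B(\Phi)\|_F\le\sqrt8\,\|\Phi\|_F. \tag{1}$$
After rearrangement, the paddings of $\Phi$ are the symmetric solutions of $X+X^\Gamma=B(\Phi)$. The minimal number of components, $K_{\min}(\Phi)$, is the smallest rank of a positive semidefinite solution.

### 2.2 Recovering the model from its vech form

We read (1) as a signal $X^*$ plus a noise $X^{*\Gamma}$. An estimate of the signal gives an estimate of the noise, which can be subtracted. To keep the remaining noise unrelated to the signal, the estimate must have zero divergence.

This principle comes from orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019). Xue et al. (2019) applied it to low-rank recovery. Chen and El Alaoui (2026) give a free-probabilistic state evolution for random operators.

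For a symmetric $Z$ with eigenvalues $z_i$, let $f_Z$ solve
$$\min_{\deg f\le\ell}\ \operatorname{tr}f(Z)^2\quad\text{subject to}\quad\frac1{n^2}\sum_{i,j}\frac{f(z_i)-f(z_j)}{z_i-z_j}=1, \tag{2}$$
where the ratio means $f'(z_i)$ if $z_i=z_j$. With $m_k=\operatorname{tr}Z^k$, $H=(m_{j+k})_{0\le j,k\le\ell}$ and $g_k=\sum_{i+j=k-1}m_im_j$, the coefficient vector of $f_Z$ is $H^{-1}g/(g^{\mathrm T}H^{-1}g)$.

Our estimate is $Z-f_Z(Z)$. It is a divergence-free form of the denoiser of Bun et al. (2016), fitted by score matching (Hyvärinen, 2005).

After a fixed number of these steps, we apply projected gradient descent to
$$\tfrac12\|\Pi X-\widehat B/2\|_F^2+\tfrac12\sum_{j>\widehat K}\lambda_j(X)^2,$$
where the eigenvalues are in decreasing order. The second term is the trailing-eigenvalue penalty of CLZ.

## 3 Implementation Issues

**Algorithm 1.** The inputs are an estimate $\widehat\Phi$, integers $t_0$ and $\ell$, and a radius $\delta$.

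1. Set $\widehat B=B(\widehat\Phi)$ and $Z_0=\widehat B-\frac12\operatorname{tr}(\widehat B)I$.
2. For $0\le t<t_0$, set $Z_{t+1}=\widehat B-\{Z_t-f_{Z_t}(Z_t)\}^\Gamma$.
3. Let $\widehat K$ be the number of eigenvalues of $Z_{t_0}$ above $2\delta$. Let $\mathcal C=\{X=X^{\mathrm T}:\|X-Z_{t_0}\|\le\delta\}$.
4. Starting from $X^{(0)}=Z_{t_0}$, iterate
$$X^{(j+1)}=\operatorname{Proj}_{\mathcal C}\Big[X^{(j)}-\tfrac12\big\{\Pi X^{(j)}-\widehat B/2+\mathcal T(X^{(j)})\big\}\Big].$$
Here $\mathcal T(X)$ is $X$ with its $\widehat K$ largest eigenvalues set to zero.

The Frobenius projection onto $\mathcal C$ clips the eigenvalues of $X-Z_{t_0}$. Each iteration therefore uses a bounded number of products and eigendecompositions of $n\times n$ matrices. Its cost is $O(N^6)$, the order of one evaluation of the nuclear norm.

## 4 Theoretical Analysis

### 4.1 Error bounds and selection consistency

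**Assumption 1 (Randomly oriented components).**

(i) $\operatorname{vec}(A_k)=\sqrt{\lambda_k}\,u_k$, where $(u_1,\dots,u_K)$ is a uniformly distributed orthonormal frame and $\lambda_1\ge\dots\ge\lambda_K$ are deterministic.

(ii) $K/N^2\to\rho\in[0,1)$, $\liminf\lambda_K\ge a$ and $\limsup\lambda_1\le b$, where $0<a<b$.

(iii) If $\rho>0$, the empirical law of the $\lambda_k$ converges to a law $\nu_+$ with $\nu_+(I)\ge c|I|^C$ for all intervals $I\subset[a,b]$.

Orthogonality is only a normalization (CLZ, Proposition 1). For $0<\rho<1$, components with independent $N(0,1/n)$ entries satisfy the assumption after orthogonalization and conditioning on the eigenvalues, with $\nu_+$ a Marchenko–Pastur law. Rescaling $X^*$, for instance to obtain stationarity, only rescales $\delta$ and the constant $c_0$ below.

**Theorem 1 (Efficient and stable recovery).** Suppose that Assumption 1 holds with $\rho<1-1/\sqrt2$. There are $t_0,\ell,\delta,c_0,C$ and $\theta<1$, depending only on $(\rho,a,b,\nu_+)$, for which the following holds with high probability. Simultaneously for all $\widehat\Phi$ with $\|\widehat\Phi-\Phi^*\|_F\le c_0$, Algorithm 1 gives $\widehat K=K$ and
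$$\|X^{(j)}-X^*\|_F\le\delta N\theta^j+C\|\widehat\Phi-\Phi^*\|_F\qquad\text{for all }j\ge0.$$

With exact input, accuracy $\varepsilon$ therefore costs $O(N^6\log(N/\varepsilon))$ operations. With estimated input, $X^{(j)}-\Pi X^{(j)}+\widehat B/2$ is a padding of $\widehat\Phi$ that obeys the same bound. As $j\to\infty$, this is the inequality postulated in Assumption 3 of CLZ, now proved for Algorithm 1.

The theorem is uniform in $\widehat\Phi$. Any first-stage estimator that is consistent in Frobenius norm thus gives a consistent $\widehat K$ and passes its rate to $\sum_kA_k\otimes A_k$. Theorem 4 of CLZ likewise requires the first-stage error to be small relative to $\lambda_K$.

The converse is the usual dimension count.

**Proposition 1.** Suppose that Assumption 1(i) holds with distinct positive $\lambda_k$, and that $K/N^2\to\rho\in(1-1/\sqrt2,1)$. For large $N$, every measurable function of $\Phi^*$ equals $X^*$ with probability zero, even if the $\lambda_k$ are known.

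### 4.2 Component selection for arbitrary models

**Theorem 2 (Hardness).** Given a rational $\Phi$ and an integer $K$, it is NP-hard to decide whether $K_{\min}(\Phi)\le K$. This remains true for covariance-stationary BEKK-ARCH(1) models that have a minimal representation with at most one nonzero entry in each row of each component.

**Theorem 3 (Few components).** There is a randomized algorithm, with running time $2^{O(K^3)}$ times a polynomial in the input length, that always rejects if $K_{\min}(\Phi)>K$ and otherwise accepts with probability at least $1/2$.

For $K<n$, the trailing-eigenvalue penalty vanishes at some padding exactly when $K_{\min}(\Phi)\le K$. Minimizing it exactly is therefore NP-hard in general.

## 5 Conclusion and Discussion

Under Assumption 1, the conversion from vech to BEKK form is efficient and stable up to the limit imposed by counting parameters. For arbitrary models, finding the number of components is tractable when it is bounded and NP-hard otherwise.

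Theorem 1 concerns Algorithm 1, and does not analyze the two programs of CLZ from random starts. It is asymptotic, its tuning constants are not explicit, and no simulations are reported. Extensions to sparse random components, to widely different norms, and to first-stage errors proportional to $\|\Phi^*\|_F$ are left open.

## References

- Aubrun, G. (2012). Partial transposition of random states and non-centered semicircular distributions. *Random Matrices Theory Appl.* 1.
- Bafna, M., Hsieh, J.-T., Kothari, P. and Xu, J. (2022). Polynomial-time power-sum decomposition of polynomials. *FOCS*.
- Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.
- Blomenhofer, A. T. (2023). Unique powers-of-forms decompositions from simple Gram spectrahedra. arXiv:2305.06860.
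- Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62.
- Chen, A. Y. and El Alaoui, A. (2026). Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.
- Chen, C.-F., Garza-Vargas, J. and van Handel, R. (2024). A new approach to strong convergence II. arXiv:2412.00593.
- Chen, K., Lin, Y. and Zhu, Q. (2025). A robust and scalable estimation for high-dimensional volatility models. arXiv:2510.17578.
- Collins, B. and Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. *J. Math. Phys.* 50.
- Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
- Donoho, D., Gavish, M. and Montanari, A. (2013). The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS* 110.
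- Engle, R. and Kroner, K. (1995). Multivariate simultaneous generalized ARCH. *Econometric Theory* 11.
- Garey, M. and Johnson, D. (1979). *Computers and Intractability*. Freeman.
- Guionnet, A., Jones, V. and Shlyakhtenko, D. (2010). Random matrices, free probability, planar algebras and subfactors. *Clay Math. Proc.* 11.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.
- Maillard, A., Troiani, E., Martin, S., Krzakala, F. and Zdeborová, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*.
- Mingo, J. and Popa, M. (2019). Freeness and the partial transposes of Wishart random matrices. *Canad. J. Math.* 71.
- Mingo, J. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.
- Qi, L., Cui, C. and Xu, Y. (2026). Sum of squares decompositions and rank bounds for biquadratic forms. arXiv:2601.04965.
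- Rangan, S., Schniter, P. and Fletcher, A. (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory* 65.
- Ricard, É. and Xu, Q. (2006). Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.* 599.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Scherrer, W. and Ribarits, E. (2007). On the parametrization of multivariate GARCH models. *Econometric Theory* 23.
- Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Relat. Fields* 131.
- Stelzer, R. (2008). On the relation between the vec and BEKK multivariate GARCH models. *Econometric Theory* 24.
- Tunçel, L., Vavasis, S. and Zhou, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. Preprint.
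- Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory V. *Invent. Math.* 132.
- Xu, Y., Maillard, A., Zdeborová, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing. arXiv:2503.14121.
- Xue, Z., Yuan, X., Ma, J. and Ma, Y. (2019). TARM: a turbo-type algorithm for affine rank minimization. *IEEE Trans. Signal Process.* 67.

# Supplementary Material

Section A gives definitions, and Section B states the primary lemmas. Section C proves the main results, and Section D proves the lemmas. Section E lists the results quoted from the literature.

## A Notation and Auxiliary Definitions

An *expression* is built from $1$ and two letters $x_1,x_2$ by real linear combinations, products and $\Gamma$. Its degree is the largest number of letters in one of its monomials. Reversing all products gives its transpose. It is *self-adjoint* if it equals its transpose.

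We evaluate expressions on $\mathbb R^M\otimes\mathbb R^N$, with $\Gamma$ acting on the second factor and $n=MN$. The main text has $M=N$. Let $\Lambda$ be diagonal, with entries in a fixed compact set $\mathcal I\subset[0,\infty)$ and empirical law $\nu$. The letter $x_i$ is evaluated at $X_i=O_i\Lambda O_i^{\mathrm T}$, where $O_1,O_2$ are independent Haar orthogonal matrices. Taking them Haar on $SO(n)$ gives the same law.

We also evaluate expressions in the tracial free product
$$\mathcal A_N(\nu)=M_N(\mathbb C)*L^\infty(\nu)*L^\infty(\nu).$$
Here $x_1,x_2$ are the identity functions in the last two factors, and $Y^\Gamma=\sum_{i,j}e_{ij}Ye_{ij}$ for the matrix units $e_{ij}$.

## B Primary Lemmas

**Lemma B.1 (Moments).** Let $F$ have degree at most $q$, where $q\ge2$. Put $\Delta(z)=\prod_{i=1}^{2q}(1-i^2z^2)^q$. For $n\ge4q^2$, we have $\Delta(1/n)\in[1/2,1]$ and
$$\mathbb E\operatorname{tr}F=f_F(1/M,1/N,\nu)/\Delta(1/n).$$
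Here $f_F$ is a polynomial of degree at most $6q^2$ in each of its first two arguments, and of degree at most $q$ in the moments of $\nu$. The trace of $F$ in $\mathcal A_N(\nu)$ is $f_F(0,1/N,\nu)$.

Define $\tau(F)=\tau_\nu(F)=f_F(0,0,\nu)$. For self-adjoint $F$, put $\|F\|_\tau=\sup_r\tau(F^{2r})^{1/(2r)}$.

Call a sequence $s_i=D_i^\Gamma$ *admissible* if each $D_i$ is a self-adjoint polynomial in $x_1,x_2$ and the preceding $s_j$, and
$$\tau(D_i)=0,\qquad\tau(D_is_j)=0\quad(j<i).$$

**Lemma B.2 (State evolution).** Under $\tau$, an admissible sequence is a centered semicircular family with $\tau(s_is_j)=\tau(D_iD_j)$. This family, $x_1$ and $x_2$ are free, and each $x_i$ has law $\nu$.

**Lemma B.3 (No outliers).** Let $M=N$, and let $\nu_N$ be the law of $\Lambda$. Each norm bound below holds with probability at least $1-e^{-\sqrt N}$ for large $N$.

(i) Suppose that $\Lambda$ is the spectrum of $X^*$ under Assumption 1 with $\rho>0$, or a projection whose relative rank converges in $(0,1)$. Let $\nu=\lim\nu_N$. Every fixed self-adjoint expression satisfies
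$$\|F\|\le\|F\|_\tau+o(1),$$
and $\operatorname{tr}F\to\tau(F)$ in probability.

(ii) Let $\Lambda$ be such a projection, with relative rank $\rho_N$. Put
$$\bar x=1-x_1,\qquad u=(x_2-\rho_N)^\Gamma,\qquad\mathcal LY=\bar xY\bar x+(\bar xY^\Gamma\bar x)^\Gamma.$$
Let $F=h(\mathcal L)u$, where $h$ is a polynomial of degree at most $\log N$ with $|h|\le1$ on $[0,2]$. With $C$ independent of $h$,
$$\|F\|\le(\log N)^C\,\tau_{\nu_N}(F^2)^{1/2}+CN^{-1/100}.$$

**Lemma B.4 (Restricted eigenvalue).** Let $Q$ project onto the orthogonal complement of a uniformly random $K$-dimensional subspace of $\mathbb R^N\otimes\mathbb R^N$. Suppose that $K/N^2\to\rho<1-1/\sqrt2$. With high probability, all symmetric $H$ satisfy
$$\|QHQ\|_F^2+\|QH^\Gamma Q\|_F^2\ge c_\rho\|H\|_F^2.$$

**Lemma B.5 (Information inequality).** Let $x$ have law $(1-\rho)\delta_0+\rho\nu_+$, where $0<\rho<1$ and $\nu_+$ is supported in $[a,b]$. Let $s$ be standard semicircular and free from $x$. Then
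$$J(v)=\big\|\mathbb E[s\mid x+\sqrt v\,s]\big\|_2^2$$
is nondecreasing in $v>0$, and $(1-\rho)^2\le J(v)<1$.

## C Proofs of Main Results

### Proof of Theorem 1

**Step 1: local convergence.** Let $Q$ project onto $\ker X^*$. Since $H^\Gamma=2\Pi H-H$, Lemma B.4 gives $\eta>0$ such that, with high probability, the self-adjoint map $H\mapsto\Pi H+QHQ$ has spectrum in $[\eta,2]$.

Suppose that $\delta<a/10$ and
$$\|Z_{t_0}-X^*\|\le\delta. \tag{3}$$
Then $X^*\in\mathcal C$, and $\widehat K=K$ by Weyl's inequality.

For $X\in\mathcal C$, put $H=X-X^*$ and let $Q_X$ be the spectral projection for the $n-K$ smallest eigenvalues of $X$. The Davis–Kahan theorem gives $\|Q_X-Q\|\le C\delta/a$. The Hoffman–Wielandt inequality gives $\|XQ_X\|_F\le\|H\|_F$, and hence $\|X^*Q_X\|_F\le2\|H\|_F$. Since
$$\mathcal T(X)=Q_XHQ_X+(Q_X-Q)X^*Q_X,$$
we obtain $\|\mathcal T(X)-QHQ\|_F\le(C\delta/a)\|H\|_F$.

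Fix $\delta$ so that this last constant is at most $\eta/2$. Projection onto $\mathcal C$ does not increase the distance to $X^*$, so
$$\|X^{(j+1)}-X^*\|_F\le(1-\eta/4)\|X^{(j)}-X^*\|_F+\tfrac14\|\widehat B-B^*\|_F.$$
Also $\|X^{(0)}-X^*\|_F\le\delta N$. By (1), it remains only to prove (3).

**Step 2: the limiting iteration for $\rho>0$.** Write $x=x_1$ for $X^*$. Run the first stage with exact input and with $\tau$ in place of empirical traces. Its iterates are expressions $z_t=x+s_t$, where
$$s_0=(x-\tau(x))^\Gamma,\qquad s_{t+1}=\{f_t(x+s_t)-s_t\}^\Gamma.$$

Suppose that $s_0,\dots,s_t$ are admissible and that $v_t=\tau(s_t^2)>0$. Then $z_t$ has a density by (E4), so the Hankel matrix in (2) is invertible. Optimality of the constant coefficient gives $\tau(f_t(z_t))=0$. By (E4), the constraint in (2) is equivalent to $\tau(f_t(z_t)s_t)=v_t$.

Thus $f_t(z_t)-s_t$ is orthogonal to $1$ and $s_t$. Each earlier $s_j$ is a multiple of $s_t$ plus a centered variable free from $(x,s_t)$. Hence $s_{t+1}$ is admissible.

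Let $J_\ell(v)$ be the squared norm of the projection of $s$ onto the polynomials of degree at most $\ell$ in $x+\sqrt v\,s$. The minimum in (2) is $v_t/J_\ell(v_t)$, so
$$v_{t+1}=v_t\{1/J_\ell(v_t)-1\}. \tag{4}$$

The condition on $\rho$ says that $(1-\rho)^2>1/2$. Choose $J_0$ strictly between these two numbers, and put $\kappa=1/J_0-1$ and $\kappa'=1/J(v_0)-1$. Lemma B.5 gives $0<\kappa'<\kappa<1$. Choose $t_0$ with $2(\kappa^{t_0}v_0)^{1/2}<\delta/2$.

The continuous functions $J_\ell$ increase to $J>J_0$. By compactness, we can fix $\ell$ with $J_\ell>J_0$ on $[\kappa'^{t_0}v_0,v_0]$. Then (4) and the monotonicity of $J$ give, inductively,
$$\kappa'^tv_0\le v_t\le\kappa^tv_0\qquad(t\le t_0).$$
A semicircular variable of variance $v$ has norm $2\sqrt v$. Lemma B.3(i) therefore gives $\|s_{t_0}\|<\delta/2$ with high probability.

**Step 3: estimated coefficients and perturbed input.** Let $\omega$ collect the centering constant and the coefficients of the $f_t$, and let $\omega^*$ be its value in Step 2. Write $Z_t(\omega,B)$ for the iterates.

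For fixed $\omega$, the expression $Z_t(\omega,B^*)$ is a polynomial in $x$ and an admissible sequence. Indeed, orthogonal projection writes any self-adjoint polynomial of this kind as $m+\sum_j\alpha_js_j+D$, with $D$ orthogonal to $1$ and the $s_j$. Its partial transpose is $m+\sum_j\alpha_jD_j+D^\Gamma$, which is again of this kind.

Lemmas B.2 and B.3 now show that $\|Z_t(\omega,B^*)\|$ is bounded with high probability. This matrix is a polynomial in $\omega$ of fixed degree, so it is determined by finitely many values. It is therefore, with high probability, bounded and Lipschitz in operator norm on $|\omega-\omega^*|\le1$.

Polynomials are Frobenius-Lipschitz on sets of bounded operator norm, and $\Gamma$ is a Frobenius isometry. Induction on $t$ gives
$$\|Z_t(\omega,\widehat B)-Z_t(\omega,B^*)\|_F\le C\|\widehat B-B^*\|_F\qquad\text{if }\|\widehat B-B^*\|_F\le1.$$
Such a perturbation changes each normalized moment by $O(1/N)$. The solution of (2) is continuous in the moments. A second induction, using Lemma B.3(i), shows that the data-driven $\omega$ converges to $\omega^*$ in probability, uniformly over these $\widehat B$. Consequently
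$$\|Z_{t_0}-X^*\|\le\delta/2+o_P(1)+Cc_0,$$
which proves (3) for small $c_0$.

**Step 4: the case $\rho=0$.** Take $t_0=0$. It suffices to show that $\mathbb E\|X^{*\Gamma}\|\to0$. Let $P_k$ project onto the span of $u_1,\dots,u_k$. Then $X^*=\sum_k(\lambda_k-\lambda_{k+1})P_k$ with $\lambda_{K+1}=0$, so
$$\mathbb E\|X^{*\Gamma}\|\le\lambda_1\max_{k\le K}\mathbb E\|P_k^\Gamma\|.$$
For fixed $\varepsilon\in(0,1)$, write $P_k$ as a difference of Haar projections of ranks $k+\lfloor\varepsilon n\rfloor$ and $\lfloor\varepsilon n\rfloor$. Apply Lemmas B.2 and B.3(i) to $x_1^\Gamma$, using the bound $N$ on the exceptional event. The limit superior of the maximum is at most $2(\varepsilon+2\sqrt\varepsilon)$. Let $\varepsilon\to0$. ∎

### Proof of Proposition 1

The matrix $X^*$ is uniform on a connected real-analytic manifold of dimension $nK-K(K+1)/2$. This exceeds $d^2$ for large $N$, because $\rho-\rho^2/2>1/4$.

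Outside a null set, the restriction of $\Pi$ to this manifold has constant rank, at most $d^2$. In local coordinates it is therefore a projection with fibers of positive dimension. The set of correctly recovered matrices meets each fiber at most once. It is null by Fubini's theorem. ∎

### Proof of Theorem 2

We encode a rank minimization over diagonal perturbations. Tunçel, Vavasis and Zhou (2022) proved hardness for a related problem in factor analysis.

Exact cover by triples is NP-complete (Garey and Johnson, 1979). Assume that each element $e$ lies in $k_e\ge1$ triples. For every triple $T$, introduce variables $t_{T,e}$ for $e\in T$, together with $t'_T$ and $t''_T$. An exact cover exists if and only if the system
$$\sum_{T\ni e}t_{T,e}=1\quad\text{for all }e,\qquad\sum_{e\in T}t_{T,e}+t'_T+4t''_T=4\quad\text{for all }T \tag{5}$$
has a binary solution. Let $m$ be the number of variables and $m'$ the number of equations.

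Put $N=2m$, and assign a $2\times2$ diagonal block to each variable. In each block use the basis
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $E\in\mathbb R^{n\times4m}$ contain their vectorizations, grouped by these four types.

Let $c_e\in\mathbb R^m$ be the indicator of the variables in the equation for $e$. Let $c_T$ have entries $1,1,1,1,2$ on the variables in the equation for $T$, and zeros elsewhere. With $D_t=\operatorname{diag}(t)$, define
$$C(t)=D_t\oplus\Big(I+D_t-\sum_e\frac{c_ec_e^{\mathrm T}}{k_e-1/2}\Big)\oplus(I-D_t)\oplus\Big(2I-D_t-\sum_T\frac{c_Tc_T^{\mathrm T}}6\Big).$$
Put $X(t)=EC(t)E^{\mathrm T}$.

For either the first two or the last two basis matrices, the sum of $(x^{\mathrm T}Ay)^2$ is $|x|^2|y|^2$. Hence $X(t)+X(t)^\Gamma$ does not depend on $t$. It defines $\Phi$.

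Conversely, let $X$ be a positive semidefinite padding of $\Phi$. Its diagonal equals that of $X(0)$, so its rows indexed by positions outside the blocks vanish. The difference $H=X-X(0)$ satisfies $H_{ij,i'j'}=-H_{ij',i'j}$. It therefore vanishes between different blocks. Within one block, the symmetric solutions of this equation form a line. Thus $X=X(t)$ for some $t$.

Positivity forces $t\in[0,1]^m$. The first and third summands of $C(t)$ have total nullity at most $m$, with equality exactly when $t$ is binary.

The other two summands split into positive scalars and one block for each equation. Each such block is a positive diagonal matrix minus a rank-one matrix, so it has nullity at most one. It is positive semidefinite exactly when, respectively,
$$\sum_i\frac{c_{e,i}^2}{1+t_i}\le k_e-\frac12,\qquad\sum_i\frac{c_{T,i}^2}{2-t_i}\le6,$$
and it is singular exactly at equality. For binary $t$, the equalities are (5). Hence $K_{\min}(\Phi)\le3m-m'$ if and only if an exact cover exists.

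The choice $t_{T,e}=1$, $t'_T=t''_T=0$ is always feasible, so $\Phi$ comes from a BEKK model. Factoring the four summands separately gives components with at most one nonzero entry per row. Finally, $\sum_kA_kA_k^{\mathrm T}\preceq4I$, so dividing $\Phi$ by $5$ makes the model covariance stationary. ∎

### Proof of Theorem 3

The matrix $\Phi$ determines, and is determined by, the form $p(x,y)=\sum_k(x^{\mathrm T}A_ky)^2$. We must decide whether $p=|A(x,y)|^2$ for a bilinear map $A$ into $\mathbb R^K$.

Draw $x_1,\dots,x_{N+K}$ and $y_1,\dots,y_K$ with independent coordinates uniform on $\{1,\dots,10(N+K)^2\}$. If $A$ exists, the Schwartz–Zippel lemma shows that all of the following hold with probability at least $1/2$:

- The vectors $x_1,\dots,x_N$ form a basis.
- For each $j\le K$, the vectors $A(x_i,y_j)$ with $i\le K$ span the range of $A(\cdot,y_j)$.
- For each $i\le N$, the vectors $A(x_i,y_j)$ with $j\le K$ span the range of $A(x_i,\cdot)$.

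The kernels of these linear maps are the kernels of the known quadratic forms $p(\cdot,y_j)$ and $p(x_i,\cdot)$. Linear algebra therefore expresses every $A(x_i,y_j)$ in terms of the $K^2$ vectors $\xi_{ij}=A(x_i,y_j)$ with $i,j\le K$. It then does the same for $A(x_i,\cdot)$, and hence for $A$. We reject if any of these linear steps fails.

We obtain $A(x,y)=\sum_{i,j\le K}b_{ij}(x,y)\xi_{ij}$ with known rational bilinear forms $b_{ij}$. The identity $p=|\sum b_{ij}\xi_{ij}|^2$ is a system of quadratic equations in $K^3$ real unknowns. Summing their squares gives one quartic equation. Its solvability can be decided in time $2^{O(K^3)}$ times a polynomial in the bit length (Basu, Pollack and Roy, 2006, Chapter 13). Any solution is a representation with $K$ components, so acceptance is always correct. ∎

## D Proofs of Primary Lemmas

### Proof of Lemma B.1

Apply (E1) to a monomial. Each resulting term is a product of $n^{-1}$, nonnegative powers of $M$ and $N$, two Weingarten functions, and at most $q$ factors $n\int\lambda^l\,d\nu$. Multiplication by $\Delta(1/n)$ clears all denominators except powers of $n$. We obtain a Laurent polynomial in $1/M$ and $1/N$, with exponents at most $4q^2+q+1$.

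We have $\|Y^\Gamma\|\le N^2\|Y\|$. Transposing the other factor instead gives the same norm, so also $\|Y^\Gamma\|\le M^2\|Y\|$. Thus $F$ stays bounded when one of $M,N$ is fixed and the other grows. The coefficients of negative powers therefore vanish for every finitely supported $\nu$ with rational weights, and hence for every $\nu$.

Finally, $\Delta(z)\ge1-8q^4z^2$ in the stated range. The last assertion follows from asymptotic freeness as $M\to\infty$. ∎

### Proof of Lemma B.2

We use a basis of diagrams, in the spirit of Guionnet, Jones and Shlyakhtenko (2010).

**Step 1: diagrams.** Let $w_1,w_2$ be self-adjoint $N\times N$ matrices with free Gaussian entries. The covariance of $(w_c)_{ij}$ and $(w_{c'})_{kl}$ is $\delta_{cc'}\delta_{il}\delta_{jk}/N$. Then $w_1,w_2$ are standard semicircular, and $w_1,w_2,M_N(\mathbb C)$ are free. We may therefore realize $x_c=g(w_c)$ for a bounded Borel function $g$.

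A *diagram* of length $k$ is a row of $k$ letters from $\{w_1,w_2\}$, each with two index slots, together with a path from an entry point to an exit point. The path passes once through every letter, in any order and in either direction.

Define $W_N(\sigma)_{ij}$ as follows. Assign an index to each of the $k+1$ edges of the path, with $i$ on the first and $j$ on the last. Then sum the free Wick products of the resulting entries, in row order. The empty diagram gives the identity. The same definition applies to any perfect matching of the slots and the two endpoints.

We use three operations:

- The product $\sigma\sigma'$ juxtaposes the rows and joins the first exit to the second entry.
- The adjoint $\sigma^*$ is the mirror image, with entry and exit exchanged.
- The diagram $\sigma^\Gamma$ only exchanges entry and exit.

The map $W_N$ commutes exactly with the last two. Two distinct perfect matchings of $2k+2$ points form at most $k$ loops, whereas equal ones form $k+1$. Hence the $W_N(\sigma)$ are orthonormal up to $O(1/N)$.

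**Step 2: multiplication.** The product of two free Wick words is the sum, over $r\ge0$, of the contractions of the last $r$ letters of the first word with the first $r$ letters of the second, in mirror order. In $W_N(\sigma)W_N(\sigma')$, this term carries the factor $N^{L-r}$, where $L$ is the number of closed loops.

The two diagrams are joined at $2r+1$ places: the $2r$ slots and the junction of exit and entry. Every loop uses a positive even number of these places. Hence $L\le r$. This holds for all matchings, so terms of order $1/N$ keep that order under further multiplication.

If $L=r$, then $\sigma$ pairs $2r$ of its $2r+1$ joined points among themselves, and $\sigma'$ has the mirror pairing. The path of $\sigma$ then enters its last $r$ letters once and stays there until it exits. Thus $L=r$ exactly when $\sigma=\sigma_1\alpha$ and $\sigma'=\alpha^*\sigma_2$, with $\alpha$ of length $r$. Therefore
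$$W_N(\sigma)W_N(\sigma')=\sum_{\sigma=\sigma_1\alpha,\ \sigma'=\alpha^*\sigma_2}W_N(\sigma_1\sigma_2)+O(1/N). \tag{6}$$

Call a nonempty diagram *prime* if it is not a product of two nonempty diagrams. Every diagram factors uniquely into primes, by making all possible cuts. The limit of (6) is therefore the Wick multiplication rule of the free Gaussian algebra whose generators are the primes.

The $L^2$ space of this algebra has the diagrams as an orthonormal basis. Its first chaos $\mathcal H$ is spanned by the primes. Self-adjoint elements of $\mathcal H$ are jointly semicircular, and orthogonal families of them are free.

**Step 3: the action of $\Gamma$.** In a product of two nonempty diagrams, the first letter visited lies to the left of the last letter visited. Reversing the path reverses this order, so it produces a prime of length at least two. Also, $w_1^\Gamma$ and $w_2^\Gamma$ are primes different from $w_1$ and $w_2$. It follows that
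$$D\perp1,\quad\operatorname{Proj}_{\mathcal H}D\in\operatorname{span}(w_1,w_2)\quad\Longrightarrow\quad D^\Gamma\in\mathcal H\ominus\operatorname{span}(w_1,w_2). \tag{7}$$

**Step 4: induction.** Say that $Y_N$ *tends to* $\xi$ if, for every $\varepsilon>0$, some finite combination $\xi'$ of diagrams satisfies
$$\|\xi-\xi'\|_2<\varepsilon,\qquad\limsup_N\|Y_N-W_N(\xi')\|_2<\varepsilon.$$
This relation is preserved by $\Gamma$ and implies convergence of traces.

Suppose that, for $j<i$, $s_j$ tends to a self-adjoint $\xi_j\in\mathcal H\ominus\operatorname{span}(w_1,w_2)$. We claim that every polynomial in the $x_c$ and these $s_j$ tends to the same polynomial in the $g(w_c)$ and $\xi_j$.

To see this, approximate $g$ in $L^2$ by polynomials that are uniformly bounded on $[-2,2]$. Approximate each $\xi_j$ by finite truncations, whose operator norms are at most $2\|\xi_j\|_2$. The claim holds for the approximants by (6). For every $r$, their limiting $L^r$ norms are bounded uniformly in the approximation. The $L^r$ norms of the $s_j$ are bounded in $N$ by Lemma B.1. Hölder's inequality now removes the approximation.

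Thus $D_i$ tends to an element $D$ of the von Neumann algebra generated by $w_1,w_2$ and the $\xi_j$. The first-chaos component of $D$ lies in their linear span. By admissibility, $D$ is orthogonal to $1$ and the $\xi_j$. So (7) applies, and $s_i$ tends to $D^\Gamma\in\mathcal H\ominus\operatorname{span}(w_1,w_2)$. This completes the induction. The covariance formula holds because $\Gamma$ is an isometry. ∎

### Proof of Lemma B.3

Steps 1–4 adapt the polynomial method and the concentration argument of Chen, Garza-Vargas and van Handel (2024). We take $\mathcal I=\{0,1\}$ for projections, and $\mathcal I=[0,b+1]$ otherwise.

**Step 1: interpolation.** We use two facts.

(a) Let $f$ have degree at most $L$ on an interval $I$. If a subset is $|I|/(4L^2)$-dense in $I$, then $\sup_I|f|$ is at most twice the supremum over that subset. This follows from Markov's inequality in (E5).

(b) Let $g$ have degree at most $q$ in the moments of a law on $\mathcal I$. If $n\ge Cq^4$, then $\sup_\nu|g(\nu)|$ is at most twice the supremum over empirical laws of $n$ points.

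For (b), apply Markov's inequality to $g(\mu+s(\nu_1-\mu)+t(\nu_2-\mu))$ on $[0,1/2]^2$. The second derivative of $g$ at any law $\mu$, in the direction $\nu_1-\nu_2$, is then at most $Cq^4\sup|g|$ in absolute value.

Draw $\lambda_1,\dots,\lambda_n$ independently from $\nu$. Pass from $\nu$ to their empirical law by the centered increments $(\delta_{\lambda_i}-\nu)/n$. Taylor's formula bounds the total expected change in $g$ by $Cq^4\sup|g|/n$. This proves (b).

**Step 2: a preliminary moment bound.** Let $G$ have degree at most $k$, where $k\ge2$. Suppose that $\|G\|\le(2n)^{C_0}$ for all sizes and all $\Lambda$. For $r\ge1$, put $q=2kr$ and $m=Cq^4$, with $C$ a large integer.

If both sizes are at most $m^2$, then $\mathbb E\operatorname{tr}(G^{\mathrm T}G)^r\le(kr)^{Cr}$. If one of them is also at least $m$, fact (b) extends the bound on $f_{(G^{\mathrm T}G)^r}$ to all $\nu$. The points $1/M$ with $m\le M\le m^2$ are $m^{-2}$-dense in $[0,1/m]$. Applying (a) in one or both size variables gives
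$$\mathbb E\operatorname{tr}(G^{\mathrm T}G)^r\le(kr)^{Cr}\ \text{ for all }M,N,\Lambda,\qquad|f_{(G^{\mathrm T}G)^r}|\le(kr)^{Cr}\ \text{ on }[0,1/m]^2. \tag{8}$$
The second bound is uniform in $\nu$.

**Step 3: concentration.** Fix a large $N$ and an expression $F$ as in (i) or (ii). Evaluate it at any $M\ge\sqrt N$ and any $\Lambda$. We claim that
$$\operatorname{med}\|F\|\le(\log M)^C,\qquad\mathbb P\big(|Y-\operatorname{med}Y|>M^{-1/6}\big)\le e^{-\sqrt M}\quad\text{for }Y=\|F\|,\ \operatorname{tr}F. \tag{9}$$

In case (i), consider all subexpressions of $F$. In case (ii), put $\mathcal B=\mathcal L-1$. This is a self-adjoint Frobenius contraction, since $\mathcal L$ is a sum of two orthogonal projections. Consider $F$, the Chebyshev iterates $T_j(\mathcal B)u$ for $j\le\log N$, and their partial transposes.

All these expressions satisfy the hypothesis of Step 2. By (8) with $r=\lceil\log n\rceil$, their norms are all at most $(\log M)^C$ on a set $\mathcal G$ of probability at least $3/4$.

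Move $(O_1,O_2)$ from a point of $\mathcal G$ by Frobenius distance $\varepsilon\le M^{-1/5}$. Then $F$ moves by at most $(\log M)^C\varepsilon$ in Frobenius norm. In case (i), this follows by induction over subexpressions.

In case (ii), $u$ moves by at most $2\varepsilon$, and
$$\|(\mathcal B'-\mathcal B)Y\|_F\le C\varepsilon(\|Y\|+\|Y^\Gamma\|).$$
The differences $y_j=T_j(\mathcal B')u-T_j(\mathcal B)u$ satisfy $y_0=0$, $y_1=(\mathcal B'-\mathcal B)u$ and
$$y_{j+1}=2\mathcal B'y_j-y_{j-1}+2(\mathcal B'-\mathcal B)T_j(\mathcal B)u.$$
The propagators of this recursion are Chebyshev polynomials of the second kind in $\mathcal B'$, with norms at most $j+1$. The Chebyshev coefficients of $h(1+\cdot)$ are at most $2$ in absolute value. The asserted bound follows.

Now apply concentration (E6) to $\mathcal G\cap\{Y\le\operatorname{med}Y\}$ and $\mathcal G\cap\{Y\ge\operatorname{med}Y\}$, with radius $M^{-1/5}$. This proves (9).

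**Step 4: comparison with the free product.** For $M$ a multiple of $N$, repeat the entries of the given $\Lambda$, so that its law remains $\nu_N$. Let $\mu(M)$ be the median of $\|F\|$. Put $\gamma=1/100$. We claim that
$$\mu(M)\le R+2M^{-\gamma},\qquad R=\max\{\mu(M'):M^2\le M'\le M^4,\ N\mid M'\}. \tag{10}$$

By (9), $R\le(\log M)^C$. Approximate a smooth cutoff by Jackson's theorem and square the result. This gives a polynomial $\chi\ge0$ of degree at most $M^{3\gamma}$ such that:

- $\chi(\lambda)\le2$ for $|\lambda|\le M^\gamma$;
- $\chi(\lambda)\le M^{-13}$ for $|\lambda|\le R+M^{-\gamma}$;
- $\chi(\lambda)\ge1/2$ for $R+2M^{-\gamma}\le|\lambda|\le M^\gamma$.

At sizes $M'\le M^4$, the deterministic bound on $F$ and (E5) give $\|\chi(F)\|\le\exp(M^{4\gamma})$. If also $M'\ge\sqrt M$, the exceptional event in (9) therefore contributes less than any power of $1/M$ to $\mathbb E\operatorname{tr}\chi(F)$.

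Let $f(z)=f_{\chi(F)}(z,1/N,\nu_N)$. Its degree $L$ is at most $M^{7\gamma}$. We bound $f$ on two intervals.

First put $m=\lceil\sqrt M\rceil$. For all $m\le M'\le m^2$ and all $\Lambda$, (9) gives $\mathbb E\operatorname{tr}\chi(F)\le3$. Facts (b) and (a) give $|f|\le C$ on $[0,1/m]$.

Next, for multiples $M'$ of $N$ in $[M^2,M^4]$, (9) gives $|f(1/M')|\le2M^{-13}$. These points are $M^{-3}$-dense in $[0,M^{-2}]$. Hence $|f|\le4M^{-13}$ on that interval.

Expand $f$ at zero through degree eight. Markov's inequality on the second interval bounds the coefficients, and on the first it bounds the remainder:
$$|f(1/M)|\le CM^{-13}\sum_{i=0}^8(2L^2M)^i+C(2L^2m/M)^9\le M^{-3}.$$
Since $n\le M^2$, the probability that $R+2M^{-\gamma}\le\|F\|\le M^\gamma$ is at most $4/M$. By (9), the probability that $\|F\|>M^\gamma$ is negligible. This proves (10).

The constants are uniform in $M\ge N$, so we may iterate (10). The errors have sum at most $2\sum_{i\ge0}N^{-\gamma2^i}$, and therefore
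$$\mu(N)\le\limsup_{M\to\infty}\mu(M)+CN^{-\gamma}.$$

To identify the limit, keep $N$ fixed and write $M=Nl$. Let $\Lambda_+$ contain the $K<N^2$ positive entries of $\Lambda$. We can realize
$$X_i=V_i(\Lambda_+\otimes I_l)V_i^{\mathrm T},\qquad V_i=G_i(G_i^{\mathrm T}G_i)^{-1/2},$$
where $G_i$ is an $N^2\times K$ array of independent $l\times l$ Gaussian matrices. Its condition number stays bounded as $l\to\infty$. By (E2) and continuous functional calculus, $\|F\|$ converges to the norm determined by its limiting distribution. By (E1), that is its distribution in $\mathcal A_N(\nu_N)$. Hence
$$\mu(N)\le\|F\|_{\mathcal A_N(\nu_N)}+CN^{-\gamma}. \tag{11}$$

**Step 5: a Haagerup-type inequality uniform in $N$.** Suppose that $2k+3<N$ and that all polynomials $p$ of degree at most $k$ satisfy
$$\|p\|_{L^\infty(\nu_N)}\le\Theta\|p\|_{L^2(\nu_N)}.$$
We claim that every expression $G$ of degree at most $k$ satisfies
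$$\|G\|_{\mathcal A_N(\nu_N)}\le Ck^2\Theta\|G\|_2. \tag{12}$$

Expand $G$ in reduced words. They have length at most $2k+1$, and at most $k+1$ of their letters lie in $M_N(\mathbb C)$. Apply (E3) to each length.

The scalar matrices in (E3) have Hilbert–Schmidt norm at most $\|G\|_2$. A matrix with entries in $L^\infty(\nu_N)$ has polynomial entries of degree at most $k$. Its norm is at most $\Theta\|G\|_2$, by the hypothesis applied to each entry.

It remains to bound a matrix $T$ with entries in $M_N(\mathbb C)$. Viewed as a scalar matrix, it has squared Hilbert–Schmidt norm at most $N\|G\|_2^2$.

Let $SO(N)$ act on the free product by conjugating $M_N(\mathbb C)$ and fixing $x_1,x_2$. The tensor $\sum e_{ij}\otimes e_{ij}$ is invariant, so every expression is invariant. Thus $T$ intertwines representations of $SO(N)$.

Its domain is contained in a sum of copies of $(\mathbb C^N)^{\otimes j}$ with $j$ odd and $j<N$. These have no invariant vector. Every nontrivial irreducible representation of $SO(N)$ has dimension at least $N$ when $N\ge5$. Each nonzero singular value of $T$ therefore has multiplicity at least $N$. This gives $\|T\|\le\|G\|_2$. Summing over lengths proves (12).

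**Step 6: conclusion.** For (i), let $F$ have degree $k$, fix $r$, and apply (12) to $F^r$. For projections, $\Theta$ is bounded.

Under Assumption 1, Markov's inequality and the lower bound on $\nu_+$ give $\Theta\le C(kr)^C$ for the limiting law $\nu$. The same bound, with a larger absolute factor, holds for $\nu_N$ when $N$ is large. This is because the space of polynomials is finite-dimensional, the moments converge, and the supports approach $\{0\}\cup[a,b]$. Lemma B.1 gives
$$\limsup_N\|F\|_{\mathcal A_N(\nu_N)}\le\{C(kr)^C\}^{1/r}\,\tau(F^{2r})^{1/(2r)}.$$
Let $r\to\infty$, and use (9) and (11). Convergence of $\operatorname{tr}F$ follows from (9), the deterministic bound on $F$, and Lemma B.1.

For (ii), $F$ has degree $O(\log N)$ and $\Theta$ is bounded. By (8) with $r=1$ and Markov's inequality,
$$f_{F^2}(0,1/N,\nu_N)\le\tau_{\nu_N}(F^2)+(\log N)^C/N.$$
Combine this with (9), (11) and (12). ∎

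### Proof of Lemma B.4

We first show that a slightly larger subspace has few bad directions. Independent randomness then removes them.

**Step 1: a limiting spectrum.** Choose $\rho<\rho'<1-1/\sqrt2$. Let $U'$ be uniform of dimension $K'=\lfloor\rho'n\rfloor$, and let $Q'$ project onto its complement. On symmetric matrices, define the orthogonal projections
$$\mathsf eH=Q'HQ',\qquad\mathsf f=\Gamma\mathsf e\Gamma.$$
Then $\mathcal L=\mathsf e+\mathsf f$. Put $\rho_N=K'/n$ and $\beta=(1-\rho_N)^2>1/2$.

The matrix $u$ of Lemma B.3(ii) is centered and independent of $U'$. By Schur's lemma, its covariance is a multiple $c_n\ge c/n$ of the identity on traceless symmetric matrices. Hence
$$\varphi(S)=\tau_{\nu_N}(u\,Su)/\tau_{\nu_N}(u^2)$$
is a limit of expected normalized traces, taken at the fixed relative rank $\rho_N$. In particular, it is tracial on the algebra generated by $\mathsf e$ and $\mathsf f$, and $\varphi(\mathsf e)=\varphi(\mathsf f)=\beta$.

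Define $u_0=u$ and $u_{j+1}=(\bar xu_j\bar x-\beta u_j)^\Gamma$. For a centered family free from $\bar x$, we have $\tau(\bar xs\bar xs')=\beta\tau(ss')$. Thus the $u_j$ are admissible. Lemma B.2 gives
$$\tau(u_0u_{j+1})=\tau\{(x_2-\rho_N)(\bar xu_j\bar x-\beta u_j)\}=0.$$
Since $u_{2j}=\{(\mathsf f-\beta)(\mathsf e-\beta)\}^ju$, all these alternating products have zero trace.

These values determine a tracial state on two projections. So $\mathsf e$ and $\mathsf f$ are free under $\varphi$. The sum of two free projections of trace $\beta>1/2$ has spectrum in $[1-2\sqrt{\beta(1-\beta)},2]$. This lies in $[2\eta_0,2]$ for a fixed $\eta_0>0$.

**Step 2: a filter for the bad directions.** Fix a smooth function with values in $[0,1]$ that equals $1$ on $[0,\eta_0]$ and $0$ on $[2\eta_0,2]$. By Jackson's theorem, it has a polynomial approximation $h$ of degree at most $\log N$, with $|h|\le1$ and error smaller than every power of $1/\log N$.

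Put $S=h(\mathcal L)$. Step 1 and Lemma B.3(ii) give $\mathbb E\|Su\|^2\le(\log N)^{-10}$ for large $N$. For an orthonormal basis $(H_\alpha)$ of the symmetric matrices,
$$\sum_\alpha S(H_\alpha)^2=c_n^{-1}\mathbb E[(Su)^2\mid U']+S(I)^2/n.$$
The last term has norm at most $1$. Hence, with high probability,
$$\Big\|\sum_\alpha S(H_\alpha)^2\Big\|\le n/\log^4n. \tag{13}$$

**Step 3: an independent sketch.** Let $S_0$ be a linear map from symmetric matrices to $\mathbb R^{l\times n}$, with $l\le n$. Suppose that it has bounded norm between the Frobenius spaces, and that
$$\Big\|\sum_\alpha S_0(H_\alpha)S_0(H_\alpha)^{\mathrm T}\Big\|\le Cn/\log^4n.$$
Let $G$ be an independent $n\times m$ standard Gaussian matrix, with $cn\le m\le n$. We claim that
$$\epsilon:=\mathbb E\sup_{\|H\|_F=1}\Big|\,\|S_0(H)G\|_F^2/m-\|S_0(H)\|_F^2\Big|\le C/\log n. \tag{14}$$

We follow Rudelson (1999). For the columns $g_i$ of $G$, the maps $T_i:H\mapsto S_0(H)g_i$ are independent Gaussian series. Their two variance operators are $S_0^*S_0$ and $\sum_\alpha S_0(H_\alpha)S_0(H_\alpha)^{\mathrm T}$. By (E7), $\mathbb E\max_i\|T_i\|^2\le Cn/\log^3n$. Symmetrization, (E7) and the Cauchy–Schwarz inequality give
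$$\epsilon\le\frac{C\sqrt{\log n}}m\,\mathbb E\Big\|\sum_i(T_i^*T_i)^2\Big\|^{1/2}\le\frac C{\log n}(\epsilon+C)^{1/2}.$$
This proves (14).

**Step 4: conclusion.** Draw $K'-K$ independent Gaussian vectors, and let $U$ consist of the vectors in $U'$ orthogonal to them. Then $U$ is uniform of dimension $K$, so we may take $Q$ to project onto $U^\perp$.

Form $G_1,G_2$ from two disjoint groups of $m=\lfloor(K'-K)/2\rfloor$ of these vectors. Then $QG_i=G_i$, and $\|G_i\|\le C\sqrt m$ with high probability. By (13), we can apply (14) first to $S$ and $G_1$, and then to $H\mapsto G_1^{\mathrm T}S(H)/\sqrt m$ and $G_2$. With high probability, uniformly over $\|H\|_F=1$,
$$\|S(H)\|_F-o(1)\le\|G_1^{\mathrm T}S(H)G_2\|_F/m\le C\|QS(H)Q\|_F.$$

Let $\zeta^2=\|QHQ\|_F^2+\|QH^\Gamma Q\|_F^2$. Since $Q'\preceq Q$, we have $\langle H,\mathcal LH\rangle\le\zeta^2$. The spectral theorem gives $\|S(H)-H\|_F\le\zeta/\sqrt{\eta_0}+o(1)$. Substitution yields
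$$1-\zeta/\sqrt{\eta_0}\le C\zeta(1+1/\sqrt{\eta_0})+o(1).$$
Thus $\zeta$ is bounded below. ∎

### Proof of Lemma B.5

Let $G_v$ be the Cauchy transform of $x+\sqrt v\,s$, and put $\omega=z-vG_v(z)$. By (E4), $z=\omega+vG_0(\omega)$. For $\operatorname{Im}z>0$, taking imaginary parts gives $v\int|\omega-\lambda|^{-2}d\nu(\lambda)<1$, where $\nu$ is the law of $x$. Hence $|vG_0'(\omega)|<1$, and
$$1-v\operatorname{Re}G_v'(z)=\operatorname{Re}\frac1{1+vG_0'(\omega)}>\frac12. \tag{15}$$

On the line $\operatorname{Im}z=\varepsilon$, write $G_v=g_1-ig_2$. The equation $\partial_vG_v=-G_vG_v'$ gives $\partial_vg_2=-(g_1g_2)'$. Integration by parts and (15) yield
$$\frac{d}{dv}\Big(v\int g_2^3\Big)=\int g_2^3\,(1-2vg_1')\ge0.$$
As $\varepsilon\to0$, $g_2/\pi$ converges in $L^3$ to the bounded density of $x+\sqrt v\,s$. By (E4), $J$ is nondecreasing.

Let $\bar p$ project onto $\ker x$. For small $v$, let $\bar p_v$ be the spectral projection of $x+\sqrt v\,s$ for $(-a/2,a/2)$. Then $\|\bar p_v-\bar p\|=O(\sqrt v)$, so
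$$\bar p_vx\bar p_v=(\bar p_v-\bar p)x(\bar p_v-\bar p)=O(v).$$
Consequently $v^{-1/2}(x+\sqrt v\,s)\bar p_v\to\bar ps\bar p$ in norm. The left side is a function of $x+\sqrt v\,s$, and
$$\tau(s\,\bar ps\bar p)=\|\bar ps\bar p\|_2^2=(1-\rho)^2.$$
Thus $J(0+)\ge(1-\rho)^2$, and monotonicity extends this to all $v$.

Finally, $J(v)=1$ would make $s$ a function of $x+\sqrt v\,s$. Then $x$ and $s$ would commute, which is impossible for nonconstant free variables. ∎

## E Technical Lemmas

**(E1) Haar integration** (Collins and Śniady, 2006; Collins and Matsumoto, 2009). A moment of $2q$ entries of a Haar orthogonal $n\times n$ matrix is the sum of $\mathrm{Wg}(\pi,\sigma)$ over the pairings $\pi,\sigma$ compatible with its row and column indices. For $n\ge q$, $\mathrm{Wg}(\pi,\sigma)$ is a linear combination of the functions $\prod_{(i,j)\in\lambda}(n+2j-i-1)^{-1}$ over partitions $\lambda$ of $q$, with coefficients independent of $n$. Independent Haar conjugates of bounded deterministic matrices with limiting distributions are asymptotically free from each other, and from any bounded deterministic family with a limiting joint distribution.

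**(E2) Strong convergence** (Schultz, 2005). Take finitely many independent $l\times l$ matrices with independent $N(0,1/l)$ entries. The norm of any fixed polynomial in them and their transposes, with fixed matrix coefficients, converges almost surely to its norm at a free circular family.

**(E3) Free products** (Ricard and Xu, 2006, Theorem 2.5). Choose orthonormal bases of the centered parts of the factors. Let $Y=\sum c_ww$ be a combination of reduced words of length $L$ in these bases. Then $\|Y\|$ is at most $2L+1$ times the largest norm of the following matrices:

- the scalar matrices $(c_{uv})_{u,v}$, where $u$ has a fixed length;
- the matrices $(\sum_yc_{uyv}\,y)_{u,v}$, where $u$ has a fixed length and $y$ runs over the basis of one factor.

**(E4) Semicircular perturbations** (Biane, 1997; Voiculescu, 1998; Mingo and Speicher, 2017, Chapter 8). Let $x$ be bounded and self-adjoint, and let $s$ be standard semicircular and free from $x$. For $v>0$, the variable $z=x+\sqrt v\,s$ has a bounded density $\mu_v$. Its Cauchy transform satisfies $G_v(\zeta)=G_0(\zeta-vG_v(\zeta))$. For polynomials $f$,
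$$\tau(f(z)s)=\sqrt v\iint\frac{f(y)-f(y')}{y-y'}\mu_v(y)\mu_v(y')\,dy\,dy'.$$
Moreover, $\|\mathbb E[s\mid z]\|_2^2=(4\pi^2v/3)\int\mu_v^3$.

**(E5) Classical polynomial inequalities.** A polynomial of degree $L$ on an interval $I$ satisfies $\sup_I|f'|\le2L^2\sup_I|f|/|I|$ (Markov). For $|\lambda|\ge R$, it satisfies $|f(\lambda)|\le(2|\lambda|/R)^L\sup_{[-R,R]}|f|$. A smooth $g$ on $[-R,R]$ has a polynomial approximation of degree $L\ge k$ with error at most $C_k(R/L)^k\sup|g^{(k)}|$ (Jackson).

**(E6) Concentration** (Gromov–Milman). If a subset of $SO(n)\times SO(n)$ has probability at least $1/4$, then its Frobenius $\varepsilon$-neighborhood has probability at least $1-Ce^{-cn\varepsilon^2}$.

**(E7) Matrix series** (Lust-Piquard–Pisier; Tropp). Let $T_i$ be $l_1\times l_2$ matrices, and put $\sigma^2=\max\{\|\sum T_i^*T_i\|,\|\sum T_iT_i^*\|\}$. For independent standard Gaussian or Rademacher variables $g_i$,
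$$\mathbb P\Big(\Big\|\sum_ig_iT_i\Big\|>t\Big)\le(l_1+l_2)e^{-t^2/(2\sigma^2)}.$$
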